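# The Price of Foresight: End-to-End Guidance Gradients Can Explode at Typical Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy guidance of flow and diffusion models is often viewed as a cheap substitute for an ideal gradient, obtained by differentiating the exact noise-to-data map. We ask how large this ideal gradient is at a typical seed. We construct a smooth Gaussian mixture on $\mathbb R^d$, with component variances of order one and polynomially bounded means, for which its norm is at least $\exp(d^{1/3-o(1)})$ with probability tending to one. The scores are exact and the ODE is solved exactly. Conversely, every distribution of this kind has typical gradient at most $\exp(d^{1/2+o(1)})$, while the greedy gradient has polynomial size. It follows that a solver can need $d^{1/3-o(1)}$ model calls merely to reproduce the size of the ideal gradient. We also show that polynomially Lipschitz networks cannot in general match the flow map to inverse-polynomial accuracy. The proof uses a sequence of phase transitions to make the probability flow sample a chaotic Markov chain one variable at a time.

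## 1 Introduction

Training-free guidance steers a pretrained model with the gradient of a loss on its output. *Posterior guidance* differentiates the posterior mean of the data (Chung et al., 2023). *End-to-end guidance* differentiates the whole ODE solve (Ben-Hamu et al., 2024). Blasingame and Liu (2025) identified the first as a greedy, one-step discretization of the second. They proposed spending more solver steps to approach the ideal gradient. Later work evaluates that gradient through a learned flow map (Huang et al., 2026).

These proposals rely on the ideal gradient being well behaved. Full backpropagation does sometimes explode in practice (Clark et al., 2024), but this could be a defect of trained networks. The exact flow has special structure: its Jacobian is driven by posterior covariances, and their expected size is tightly constrained. One could therefore hope that large gradients occur only on thin boundaries between modes. We show that this hope is false in high dimension.

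> **Key insight.** A sharp phase transition can hide a variable until a chosen noise level. A sequence of such transitions forces a diffusion model to sample autoregressively. The flow then inherits the chaos of the autoregressive sampler.

**Contributions.** We bound the typical end-to-end Jacobian from above, with no smoothness or convexity assumption (Theorem 4.1). Our main result is a stretched-exponential lower bound at typical seeds (Theorem 5.1). To our knowledge, no superpolynomial bound of this kind was known for smooth data of polynomial radius. We then derive limits on multi-step guidance and on flow-map distillation (Section 6). The exponents in our two bounds, $1/3$ and $1/2$, do not match.

## 2 Preliminaries

Let $X_0\sim N(0,I_d)$ and $X_1\sim q$ be independent, and put $X_t=\alpha_tX_1+\sigma_tX_0$. The schedule is fixed and smooth, with $\alpha$ increasing from $0$ to $1$ and $\sigma$ decreasing from $1$ to $0$. Write $\gamma_t=\alpha_t/\sigma_t$.

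Let $x_{1|t}(x)$ and $\mathrm{Var}_{1|t}(x)$ be the mean and covariance of $X_1$ given $X_t=x$. Let $\Phi_{s,t}$ be the exact probability flow, which carries the law of $X_s$ to that of $X_t$. We assume $q$ is sub-Gaussian so that the flow is globally defined for $t<1$. The sub-Gaussian constant never enters a bound. Matrix norms are operator norms unless marked otherwise.

In the variable $y=x/\sigma_t$, the flow and its Jacobian $J$ satisfy
$$\frac{dy}{d\gamma}=x_{1|t},\qquad \frac{dJ}{d\gamma}=\gamma\,\mathrm{Var}_{1|t}\,J \tag{1}$$
(Ben-Hamu et al., 2024; Blasingame and Liu, 2025). Covariances are positive semidefinite, so **the flow in $y$ never shrinks distances**.

In the variable $\tilde x=x/\alpha_t$, with noise variance $\nu=\gamma^{-2}$, the same flow reads
$$\frac{d\tilde x}{d\nu}=-\tfrac12\nabla\log\big(q*N(0,\nu I)\big)(\tilde x). \tag{2}$$

## 3 An overview of the two gradients

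Let $\mathcal Q_d$ consist of all mixtures of Gaussians on $\mathbb R^d$ whose means have norm at most $d^4$ and whose covariances lie between $\frac12I$ and $I$. These laws have smooth positive densities, and $\Phi_{0,1}$ is a diffeomorphism. The class excludes explosions caused by singular data or by an exponentially wide range of scales.

> **Problem statement.** Determine the growth of
> $$\chi(d)=\sup_{q\in\mathcal Q_d}\ \mathbb E\log\|\nabla\Phi_{0,1}(X_0)\|.$$
> In particular, is $\chi(d)=O(\log d)$?

### 3.1 The greedy gradient

The greedy Jacobian is $\nabla x_{1|t}=(\alpha_t/\sigma_t^2)\mathrm{Var}_{1|t}$. The posterior mean has no larger mean squared error than the estimator $X_t/\alpha_t$. Hence, for every $q$,
$$\mathbb E\|\nabla x_{1|t}(X_t)\|\le \frac{\alpha_t}{\sigma_t^2}\,\mathbb E\operatorname{tr}\mathrm{Var}_{1|t}\le \frac d{\alpha_t}.$$

### 3.2 The end-to-end gradient

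Equation (1) compounds covariances along the trajectory. For data of radius $R$, Grönwall's inequality gives $\|J\|\le\exp(\gamma^2R^2/2)$. This estimate allows the trajectory to stay in regions of large variance. It also allows successive unstable directions to line up. The next two sections determine how much of this can happen at a typical seed.

## 4 A ceiling for every distribution

> **Theorem 4.1 (Typical growth of the Jacobian).** Let $R_q^2=\operatorname{tr}\mathrm{Cov}(X_1)$, and let $I_t$ be the mutual information between $X_1$ and $X_t$. For every $q$ and $t<1$,
> $$\mathbb E\log\frac{\|\nabla\Phi_{0,t}(X_0)\|}{\sigma_t}\le\frac12\sqrt{(1+2I_t)\log(1+\gamma_t^2R_q^2)}.$$
> The logarithm on the left is always nonnegative. Moreover, $\chi(d)=O(\sqrt d\log d)$.

The proof is in Appendix B.

**Remark 4.2.** Markov's inequality turns this into a bound at most seeds. For finitely supported data, $I_t$ is at most the entropy of $q$, so the ambient dimension drops out.

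## 5 Is the ideal gradient tame?

Put $K_d=\exp\big(d^{1/3}/(\log d)^{40}\big)$.

> **Theorem 5.1 (Chaos at typical seeds).** For every sufficiently large $d$ there is $q_d\in\mathcal Q_d$ with the following property. With probability $1-o(1)$ over $X_0$,
> $$\big\|\nabla\Phi_{s,1}\big(\Phi_{0,s}(X_0)\big)\big\|\ge K_d\qquad\text{for all } s \text{ with }\gamma_s\le1.$$
> Consequently,
> $$d^{1/3-o(1)}\le\chi(d)\le d^{1/2+o(1)}.$$

*Proof sketch.* Split the coordinates into $n$ blocks of size $m$. Each block is a point from a random codebook plus Gaussian blur. A scalar, which we call its token, sets the variance of the blur.

At high noise the blurred codebook looks uniform, so the token is invisible. Within a noise window of width about $m^{-1/2}$, one codeword captures the trajectory. The distance to that codeword then reveals the token. Up to logarithms, we can arrange $n=\sqrt m$ disjoint windows, which gives $n=d^{1/3}$.

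Adding blur is the same as delaying the flow. So a small change in a token's predicted value shifts the capture time, and the revealed token changes by almost the same amount. We let consecutive pairs of tokens follow a noisy angle-doubling map. A perturbation then nearly doubles every two windows. The full proof is in Appendix C. ∎

**Remark 5.2.** Blasingame and Liu (2025) bound the gradient error of one Runge–Kutta step by a power of $1-t$, with an unspecified constant. Already for the Euler step, Theorem 5.1 and Section 3.1 show that this constant can be stretched-exponential in $d$ at typical points.

## 6 Beyond the exact flow

An *$N$-call scheme* evaluates the posterior mean at $N$ points and fixed times. Each evaluation point, and the output, is a fixed linear combination of the input and the earlier answers. Examples include greedy guidance and explicit Runge–Kutta or multistep solvers.

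Call a run *bounded* if its coefficients and evaluation points have size at most $d^c$, for a fixed constant $c$.

> **Corollary 6.1 (Short lookahead misses the ideal gradient).** Fix $s$ with $\gamma_s\le1$. For the data $q_d$ there is a loss $\mathcal L(x)=\langle a,x\rangle$, with $|a|=1$, such that the following holds with probability $1-o(1)$ over $X_s$. Backpropagation through any bounded run with $N\le d^{1/3}/(\log d)^{42}$ calls approximates $\nabla(\mathcal L\circ\Phi_{s,1})(X_s)$ with relative error $1\pm o(1)$.

Finite perturbations are amplified too. This limits any attempt to distill the sampler, as in consistency models (Song et al., 2023).

> **Theorem 6.2 (No Lipschitz surrogate).** There is an absolute constant $C$ such that, for the data $q_d$, every $K_d$-Lipschitz map $\Psi:\mathbb R^d\to\mathbb R^d$ satisfies
> $$\Pr\big(|\Psi(X_0)-\Phi_{0,1}(X_0)|\ge d^{-C}\big)\ge\tfrac12-o(1).$$

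Both proofs are in Appendix D.

## 7 Conclusion

The exact probability flow can be chaotic for smooth data and typical seeds. Its gradient can be stretched-exponential in the dimension, though never typically as large as $e^{cd}$ in this class. Better training and finer integration cannot remove the explosion, because it belongs to the map they approximate. The number of lookahead steps therefore affects conditioning as well as cost and accuracy.

## References

- H. Ben-Hamu et al. D-Flow: Differentiating through flows for controlled generation. ICML, 2024.
- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
- G. Biroli, T. Bonnaire, V. de Bortoli, M. Mézard. Dynamical regimes of diffusion models. Nature Communications, 2024.
- Z. Blasingame, C. Liu. Greed is good: A unifying perspective on guided generation. arXiv:2502.08006, 2025.
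- G. Carlier, A. Galichon, F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. SIAM J. Math. Anal., 2010.
- S. Chatterjee, R. Peled, Y. Peres, D. Romik. Gravitational allocation to Poisson points. Ann. of Math., 2010.
- F. Chen, S. Chen, S. Chewi. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
- H. Chung et al. Diffusion posterior sampling for general noisy inverse problems. ICLR, 2023.
- K. Clark, P. Vicol, K. Swersky, D. Fleet. Directly fine-tuning diffusion models on differentiable rewards. ICLR, 2024.
- G. Crippa, C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. J. Reine Angew. Math., 2008.
- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Related Fields, 2020.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.
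- S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.
- J. Huang, J. Lin, S. Shah, K. Nair, N. Boffi. How to guide your flow: Few-step alignment via flow map reward guidance. arXiv:2604.27147, 2026.
- Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. Math. Ann., 2012.
- D. Mikulincer, Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. GAFA Seminar Notes, 2023.
- G. Poltyrev. On coding without restrictions for the AWGN channel. IEEE Trans. Inf. Theory, 1994.
- A. Salmona, V. De Bortoli, J. Delon, A. Desolneux. Can push-forward generative models fit multimodal distributions? NeurIPS, 2022.
- Y. Song, P. Dhariwal, M. Chen, I. Sutskever. Consistency models. ICML, 2023.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
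- H. Zhang et al. Instability in diffusion ODEs: An explanation for inaccurate image reconstruction. Preprint, 2025.

## Organization of the appendix

Appendix A reviews earlier work and credits the ideas we use. Appendices B, C and D prove the results of Sections 4, 5 and 6. Appendix E states the limitations.

## A Related works

**Regularity of the flow map.** The map $\Phi_{0,1}$ is the heat-flow transport of Kim and Milman (2012). Mikulincer and Shenfeld (2023) bound its global Lipschitz constant under convexity assumptions and for Gaussian mixtures. For mixtures their bound is exponential in the squared radius.

Theorem 4.1 instead averages the logarithm of the stretching, in the spirit of Crippa and De Lellis (2008). It is a short consequence of a covariance identity from stochastic localization (Eldan, 2020; Benton et al., 2024). The scale $\sqrt d$ also governs the query complexity of sampling (Xun and Price, 2026; Chen, Chen and Chewi, 2026). That problem concerns the output law rather than the seed-to-sample map.

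**Instability.** Salmona et al. (2022) show that separated modes force a large global Lipschitz constant. That constant can be attained on a set of small probability. Zhang et al. (2025) study the amplification of perturbations in high-dimensional diffusion ODEs through a geometric-mean coefficient. Theorem 5.1 concerns amplification that compounds through polynomially many transitions.

**Ingredients of the construction.** The sharp decoding threshold of a random point set is classical (Poltyrev, 1994). Related transitions in diffusion models appear in Biroli et al. (2024). Gupta et al. (2024) hide information in structure that disappears under Gaussian smoothing.

The motion within one block resembles gravitational allocation (Chatterjee et al., 2010). Carlier et al. (2010) obtain an autoregressive map as a limit of optimal transports, by a different mechanism. Our last step is the invariant-cone argument of hyperbolic dynamics.

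## B A ceiling for every distribution

**Proof of Theorem 4.1.** Assume $R_q>0$, since a point mass is trivial. Let $e(\gamma)=\mathbb E\operatorname{tr}\mathrm{Var}_{1|t}$, so $e(0)=R_q^2$. We use the identities
$$e'(\gamma)=-2\gamma\,\mathbb E\|\mathrm{Var}_{1|t}\|_F^2,\qquad \frac{dI}{d\gamma}=\gamma e(\gamma).$$
The first is in Eldan (2020) and Benton et al. (2024), and the second is due to Guo et al. (2005). Integration by parts gives
$$\int_0^{\gamma_t}\gamma(\gamma^2+R_q^{-2})\,\mathbb E\|\mathrm{Var}\|_F^2\,d\gamma\le\tfrac12+I_t.$$
By (1), $0\le\log\|J\|\le\int_0^{\gamma_t}\gamma\|\mathrm{Var}\|_F\,d\gamma$. The trajectory has the marginals of $X_t$, so Cauchy–Schwarz yields
$$(\mathbb E\log\|J\|)^2\le(\tfrac12+I_t)\int_0^{\gamma_t}\frac{\gamma\,d\gamma}{\gamma^2+R_q^{-2}}=\tfrac14(1+2I_t)\log(1+\gamma_t^2R_q^2).$$
This is the claim, because $\nabla\Phi_{0,t}=\sigma_tJ$.

Now let $q\in\mathcal Q_d$, and write $q=q^\circ*N(0,\frac12I)$. Shifting $\nu$ by $\frac12$ identifies the flows (2) of $q$ and $q^\circ$, and it preserves the seed $\lim_{\nu\to\infty}\tilde x/\sqrt\nu$. Thus $\nabla\Phi_{0,1}$ equals $J/\sqrt2$, computed for $q^\circ$ at $\gamma=\sqrt2$. The Gaussian capacity bound $2I\le d\log(1+2R_{q^\circ}^2/d)$ gives $\chi(d)=O(\sqrt d\log d)$. ∎

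## C Chaos at typical seeds

### C.1 The construction

For a large integer $m$, set
$$L=(\log m)^2,\quad S=L^5,\quad A=L^7,\quad D=4A,\quad \varepsilon=D^2/\sqrt m.$$
Let $n$ be the largest even integer at most $\sqrt m/L^{30}$. Then $n\varepsilon=o(S^{-2})$ and $n\varepsilon D=o(S^{-1})$.

A quantity is *polynomial* if it is $m^{O(1)}$. It is *negligible*, written $\mathrm{negl}$, if it is $O(e^{-cL})$ for an absolute $c>0$. A polynomial multiple of a negligible quantity is negligible. All implied constants are absolute.

**Tokens.** Let $\ell(r)=1/(4S\cosh^2(r/2S))$ be the logistic density. Its score $\kappa=(\log\ell)'$ is decreasing, with $|\kappa|\le S^{-1}$ and $|\kappa'|\le S^{-2}$.

Identify $\mathbb R^2$ with $\mathbb C$. By rescaling a fixed smooth function, choose $F:\mathbb C\to\mathbb C$ with
$$F(U)=A(U/|U|)^2\ \text{ for }|U|\ge A/2,\qquad |F|\le A,\quad \nabla F=O(1),\quad\nabla^2F=O(1/A).$$
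Put $(f_1,f_2)=(A,0)$ and $(f_{2i+1},f_{2i+2})(\rho)=F(\rho_{2i-1},\rho_{2i})$. Define
$$\pi_j(\rho)=\prod_{k\le j}\ell(\rho_k-f_k(\rho)).$$
Each $\partial_k\log\pi_j$ is $O(S^{-1})$, depends on $O(1)$ coordinates, and is $O(S^{-2})$-Lipschitz.

Draw the tokens $\rho$ from $\pi_n$ conditioned on $[-D,D]^n$. Given any initial tokens, the unconditioned chain later leaves $[-D,D]$ with negligible probability. So the marginal density of $\rho_{\le j}$ on its box is $(1+\mathrm{negl})\pi_j$, uniformly.

**Atoms.** Choose a centered cube $Q\subset\mathbb R^m$ with side in $[m^4,2m^4]$ such that $\mathrm{vol}(Q)/\mathrm{vol}(B_{\sqrt m})$ is an integer. For each block $k\le n$, draw that many independent uniform points of $Q$. These are the block's *atoms*.

**Data.** Put $\tau_k=4Dk$. Given the tokens, the blocks are independent. Block $k$ is a uniformly chosen atom, called its *true atom*, plus isotropic Gaussian noise of variance $\frac12+2(\rho_k+\tau_k)/\sqrt m$. This variance lies in $[\frac12,1]$.

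**Time.** We follow (2), dropping the tilde, with $\nu=\frac12-2\tau/\sqrt m$ for $2D\le\tau\le\tau_n+2D$. Let $q_\tau$ be the noisy density. The total variance in block $k$ is
$$a_k=1+2(\rho_k+\tau_k-\tau)/\sqrt m=1+o(1).$$
Dots denote derivatives in $\tau$ along the flow. Thus
$$\dot x=v:=\nabla\log q_\tau/\sqrt m,\qquad M:=\nabla v.$$
*Stage $j$* is the interval $|\tau-\tau_j|\le2D$. During it, blocks $k<j$ are *settled*, block $j$ is *active*, and blocks $k>j$ are *dormant*.

**Radial coordinates.** For an atom $\lambda$ of block $k$, define
$$w=\frac{\lambda-x_k}{\sqrt m},\qquad z=\frac{|\lambda-x_k|^2-m}{2\sqrt m},\qquad u=z+\tau-\tau_k,\qquad V(z)=\Big(1+\frac{2z}{\sqrt m}\Big)^{m/2}.$$
Then $\nabla_{x_k}z=-w$. We call $u$ the atom's *reading*. Away from the boundary of $Q$, $V(z)$ is the expected number of atoms within that distance of a fixed point.

### C.2 The law of the readings

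Write $\hat a=|w|^2=1+2(u+\tau_k-\tau)/\sqrt m$. Given its token $\rho$, the true reading of a block has the rescaled chi-square density
$$h(u|\rho)=c_m\,\hat a^{-1}(\hat a/a)^{m/2}e^{-\frac m2(\hat a/a-1)},\qquad c_m\asymp1.$$
This density is $O(1)$. For $|u|,|\rho|=O(D)$ it is $\exp(-\Theta((u-\rho)^2)+O(1))$, and
$$\partial_\rho\log h=\frac{2(u-\rho)}{a^2},\qquad \partial_\tau\log h=-(\partial_u+\partial_\rho)\log h=\frac{2-4(u-\rho)^2/a^2}{\sqrt m\,\hat a}=O(\varepsilon). \tag{3}$$
Let $H(u_1,\dots,u_j;\tau)$ be the joint density of the first $j$ true readings.

**Lemma C.1.** On $[-D/2,D/2]^j$,
$$\partial_k\log H=\partial_k\log\pi_j(u)+O(S^{-2}),\qquad\partial_\tau\log H=O(S^{-2}).$$

*Proof.* Replacing the token density by $\pi_j$ on its box causes negligible error. Derivatives of $\log H$ are posterior means of derivatives of $\sum_k\log h(u_k|\rho_k)$. So (3) gives $\partial_\tau\log H=O(n\varepsilon)$.

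Given the readings and the other tokens, $\rho_k$ has density proportional to $h(u_k|\rho_k)e^{O(|\rho_k-u_k|/S)}$. Hence $\mathbb E[|\rho_k-u_k|\mid u]=O(1)$, and this density is negligible at $\pm D$. By (3) and integration by parts,
$$\partial_k\log H=\mathbb E[\partial_k\log\pi_j(\rho)\mid u]+O(\varepsilon).$$
The locality and Lipschitz bound of $\partial_k\log\pi_j$ finish the proof. ∎

### C.3 The density at a typical point

Fix $\tau$ in stage $j$. For a settled block $k$, let $\lambda_k,w_k,u_k$ refer to its nearest atom. List the active atoms $\lambda^1,\lambda^2,\dots$ by distance from $x_j$. Write $z_i$, $w^i$ and $V_i=V(z_i)$ for their radial quantities.

With $\varphi_a$ the density of $N(0,aI_m)$, define
$$\psi_i=\mathbb E_\rho\Big[\varphi_{a_j}(x_j-\lambda^i)\prod_{k<j}\varphi_{a_k}(x_k-\lambda_k)\Big],\qquad p_i=\frac{\psi_i}{\sum_l\psi_l}.$$
In polar coordinates, up to a factor independent of $i$,
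$$\psi_i=\psi(z_i)\propto H(u_{<j},z_i+\tau-\tau_j;\tau)/V'(z_i). \tag{4}$$

Let $\beta(z)=-(\log\psi)'(z)/\sqrt m$. This is a posterior mean of $1/a_j$, so $\beta=1+O(D/\sqrt m)$. In particular, $p_1\ge p_2\ge\cdots$.

When $z$ and the settled readings are $O(D)$, each first derivative of $\beta$ in $z$, $u_k$ or $\tau$ is $O(\varepsilon)$. Indeed, up to $O(m^{-1/2})$ it is a posterior covariance. One factor is $1/a_j$, with oscillation $O(D/\sqrt m)$. The other is a log-likelihood derivative, with oscillation $O(D)$ by (3).

Put
$$W_i=\beta(z_i)w^i,\qquad \hat v=\sum_ip_iW_i,\qquad \hat M=\nabla_{x_j}\hat v.$$
An active atom is *near* if $V_i\le e^L$, and *far* otherwise. It is *valid* if its reading lies in $[-D/2,D/2]$. A point $x$ is *interior* if each block is at distance at least $m$ from $Q^c$.

Call $x$ *good* if the following hold.

- **(G1)** In each settled block the nearest atom has $z\le-D/2$, all other atoms have $z\ge-1$, and $|u_k-f_k(u)|\le2SL$.
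- **(G2)** The first two $x$-derivatives of $\log q_\tau$ and $\log\sum_i\psi_i$ differ negligibly.
- **(G3)** We have $z_1\ge-4D$. Between $2$ and $3L$ active atoms have $V_i\le L$. Each shell $(2^lL,2^{l+1}L]$ below $V(1)$, with $l\ge0$, contains between $2^{l-1}L$ and $2^{l+1}L$ of the $V_i$.
- **(G4)** Distinct near atoms satisfy $|\langle w^i,w^l\rangle|\le L/\sqrt m$.
- **(G5)** The invalid atoms have negligible total weight.
- **(G6)** The sums $\sum_{\rm far}p_ic(z_i)w^i$ and $\sum_{\rm far}p_ic(z_i)\big(w^i(w^i)^\top-|w^i|^2I/m\big)$ are negligible. Here $c$ ranges over $\beta$, $\beta^2$, $\partial\beta$ and $\beta\,\partial\log H$, where $\partial$ is any first derivative in $z$, $u_k$ or $\tau$.

**Lemma C.2.** Draw the atoms and then $x\sim q_\tau$. The probability that $x$ is interior but not good is negligible.

*Proof.* Generate $x$ from tokens and true atoms. Given these and $x$, all other atoms are independent and uniform in $Q$. On $Q^n$, differentiating a Gaussian term a bounded number of times multiplies it by a polynomial factor.

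Except with negligible probability, every true reading is within $\sqrt L$ of its token, and $|\rho_k-f_k(\rho)|\le SL$. The expected number of other atoms with $z<-1$ is at most $V(-1)$ per block. This proves (G1) and the bound on $z_1$. It also shows that the nearest atoms of settled blocks are the true ones.

For (G2), write
$$q_\tau\propto\mathbb E_\rho\prod_kZ_k(a_k),\qquad Z_k(a)=\mathrm{vol}(B_{\sqrt m})\sum_\lambda\varphi_a(x_k-\lambda).$$
Each term of $Z_k$ equals $h/V'(z)$. It is at most $1/V(z)$, since $\varphi_a$ is radially decreasing.

In a dormant block, $a\ge1+2D/\sqrt m$. The true atom has $z\ge D/2$ and contributes negligibly. The remaining sum has mean $1+\mathrm{negl}$. Its terms with $z\le1$ have expected total $O(e^{-cD^2})$, and its terms with $z>1$ have total variance at most $1/V(1)$. So $\mathbb E|Z_k-1|$ is negligible.

The same argument applies to derivatives in $x_k$ and $a$, whose means are negligible. Integrating the $a$-derivative and using Markov's inequality makes these bounds uniform over $\rho_k$.

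In a settled block, the true term is at least $e^{-O(D^2)}/V'(-D/2)\ge e^{\sqrt m}$ for every $\rho_k$. The other terms and their derivatives have polynomial expected total. By the same uniformity argument, they are at most $e^L$ except with negligible probability.

We may therefore replace dormant factors by $1$ and settled factors by their true terms. The relative error is negligible through two derivatives, uniformly in $\rho$. This proves (G2).

The counts in (G3) follow from Chernoff's bound. Given their radii, the directions of the other near atoms are independent and uniform. Each pair violates (G4) with probability $O(e^{-L^2/3})$, and there are $O(e^{2L})$ pairs.

The weights $p_i$ are the exact conditional law of the true active atom, given the active codebook, $x_j$ and the true settled readings. So the expected invalid weight is the probability that the true atom is invalid. This is negligible, and Markov's inequality gives (G5).

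For (G6), let $g=O(1)$ be the conditional density of the true active $z$, given the true settled readings. Then
$$p_i=\frac{g(z_i)}{V'(z_i)\,Z},\qquad Z=\sum_l\frac{g(z_l)}{V'(z_l)}.$$
The conditional density of $x_j$ is $Z/\mathrm{vol}(Q)$. Hence $\Pr(x_j\in Q,\ Z<e^{-L/8})\le e^{-L/8}$.

Multiply either sum in (G6) by $Z$. The functions $c$ are polynomial and independent of the other active atoms. The true atom, if far, contributes at most $m^{O(1)}e^{-L}$. Other atoms beyond distance $m$ contribute $O(e^{-m})$ in expectation. The remaining sum has mean zero by rotational symmetry, and its second moment is at most
$$m^{O(1)}\int_{V(z)>e^L}\frac{g(z)^2}{V'(z)}\,dz\le m^{O(1)}e^{-L}.$$
So it is at most $e^{-L/4}$ except with negligible probability. Dividing by $Z$ proves (G6). ∎

### C.4 The flow at a good point

Write $p=p_1$, and let $b$ be the total weight of the other near atoms. For a sufficiently large absolute $C$, set
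$$\Lambda=\sqrt m\,p(1-p),\qquad E=C\big(L^2\sqrt m\,pb+\varepsilon L^2\Lambda+S^{-2}\big).$$

**Lemma C.3.** The following hold at a good interior point.

**(a)** We have $b=O(L^2p_2)=O(L^2p(1-p))$ and $p_2/p\le\sqrt{V_1/V_2}$. If $V_1\ge e^{-2L}$, then
$$p_2V_2=(1+O(\varepsilon))\,pV_1=O(D/\sqrt m).$$

**(b)** For each near atom,
$$\tfrac d{d\tau}\log V_i=-\sqrt m\,p_i+O(\varepsilon L^2\sqrt m\,p)+\mathrm{negl}.$$

**(c)** For settled blocks $k,l$, we have $v_k=(1+o(1))w_k+\mathrm{negl}$ and
$$|\dot u_k|+|\dot w_k|=O(D/\sqrt m),\qquad\|M_{kl}\|=O(\varepsilon),\qquad\|M_{kj}\|=O(\varepsilon+L^2\Lambda/\sqrt m).$$
The dormant blocks of $v$ and dormant rows of $M$ are negligible.

**(d)** We have $\lambda_{\max}(\hat M)\le\Lambda+E$ and $\frac d{d\tau}\log(p+1/m)\ge\Lambda-E$.

*Proof.* **(a)** For $|z|\le4D$, the derivative of $\log(\psi V)$ is $\sqrt m(1/\hat a-\beta)=O(D)$. Since $V_2\le L$, (G3) shows that each of the $O(L)$ near shells has weight $O(Lp_2)$. So do the atoms $i\ge2$ with $V_i\le L$. Also $p_2\le\min(p,1-p)\le2p(1-p)$. This bounds $b$.

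The ratio bound follows from $-(\log\psi)'\ge\frac12(\log V)'$.

If $V_1\ge e^{-2L}$, then $|z_1|,|z_2|=O(L/\sqrt m)$, which gives $p_2V_2=(1+O(\varepsilon))pV_1$. There are $\Omega(\sqrt m/D)$ shells with $z\le1/D$, and each has weight $\Omega(pV_1)$. Their total weight is at most one.

**(b)** By (G2) and (G6), $v_j=\sum_{\rm near}p_lW_l+\mathrm{negl}$. Near atoms have $|W_l|=1+O(\varepsilon)$. Apply (G4) and (a) to $\dot z_i=-\langle w^i,v_j\rangle$.

**(c)** Differentiate $\log\sum_i\psi_i$ and use (G2). Up to negligible errors,
$$v_k=w_k\,\mathbb E[1/a_k],\qquad M_{kl}=\sqrt m\,\mathrm{Cov}(1/a_k,1/a_l)\,w_kw_l^\top-\mathbf 1_{k=l}\,\frac{\mathbb E[1/a_k]}{\sqrt m}I,$$
where the moments are posterior moments. Since $a_k-|w_k|^2=O(D/\sqrt m)$, these formulas bound $M_{kl}$, $\dot u_k=1-\langle w_k,v_k\rangle$ and $\dot w_k=-v_k/\sqrt m$.

For any derivative $\mathcal D$ in $(u_{<j},\tau)$ at fixed $x_j$, equation (4) gives
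$$\mathcal D\hat v=\sum_ip_i(\xi_i-\bar\xi)W_i+\sum_ip_i\,\mathcal D\beta(z_i)\,w^i. \tag{5}$$
Here $\xi_i=\mathcal D\log H(u_{<j},z_i+\tau-\tau_j;\tau)$ and $\bar\xi=\sum_ip_i\xi_i$.

Take $\mathcal D=\partial_{u_k}$. Far atoms drop out by (G6), and invalid atoms by (G5). On valid atoms $\xi_i=O(1)$ by Lemma C.1. So (5) is $O(p(1-p)+b+\varepsilon)$, which bounds $M_{kj}=M_{jk}^\top$. The statement about dormant blocks is immediate from (G2).

**(d)** Differentiation and (G5) give
$$\hat M=\sqrt m\Big(\sum_ip_iW_iW_i^\top-\hat v\hat v^\top\Big)+O(\varepsilon).$$
The far part of the sum is $O(1/m)$ by (G5) and (G6). Write $\hat v=pW_1+r$, where $|r|\le2b+\mathrm{negl}$. Dropping $-rr^\top$, the bracket is at most
$$p(1-p)W_1W_1^\top+\sum_{i\ge2,\ \rm near}p_iW_iW_i^\top+O(pb+1/m)\,I.$$
Pass to the weighted Gram matrix. By (G4), the first two terms together have norm at most
$$\max\{p(1-p),p_2\}+O\big(\varepsilon(p(1-p)+b)\big).$$
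Since $p_2\le p(1-p)+pb$, the eigenvalue bound follows.

For the second bound, let $\mathcal D_\tau=\partial_\tau+\sum_{k<j}\dot u_k\partial_{u_k}$, taken at fixed $x_j$. On valid atoms, Lemma C.1 and (c) give
$$\xi_i=\mathcal D_\tau\log H=\kappa\big(z_i+\tau-\tau_j-f_j(u)\big)+O(S^{-2}). \tag{6}$$
If atom 1 is invalid, then $p$ and $\dot p$ are negligible and the claim holds. Otherwise $\xi_1-\bar\xi\ge-O(S^{-2})$, because $\kappa$ decreases. Moreover,
$$\tfrac d{d\tau}\log p=\xi_1-\bar\xi+\sqrt m\,\langle W_1-\hat v,\hat v\rangle+\mathrm{negl},$$
$$\langle W_1-\hat v,\hat v\rangle=p(1-p)|W_1|^2+(1-2p)\langle W_1,r\rangle-|r|^2.$$
Up to negligible errors, $\langle W_1,r\rangle=O(\varepsilon b)$ and $|r|^2=O(L^2pb)$. This proves the bound for $\log p$. Replacing $p$ by $p+1/m$ loses at most $\Lambda/(mp+1)\le m^{-1/2}$, which is absorbed in $E$. ∎

### C.5 Control of one stage

Call a trajectory *regular* if it has three properties.

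1. It stays interior.
2. It is good outside a set of times of negligible length. It is also good at both endpoints of every stage.
3. At $\tau=2D$, the two nearest atoms of every block satisfy $V_1\ge1/m$, $V_2\le L$ and $V_2-V_1\ge L^{20}/\sqrt m$.

**Lemma C.4.** For some fixed choice of atoms, the trajectory is regular with probability $1-o(1)$.

*Proof.* First average over the atoms. Initially every block is at distance at least $2m$ from $Q^c$, except with probability $O(nm^2/m^4)$. The data contain Gaussian noise of variance $\frac12$, so $\mathbb E|\nabla\log q_\tau|^2\le2nm$. The expected path length is therefore $O(\sqrt{nm})=o(m)$. This gives property 1.

At each time the trajectory has law $q_\tau$. Property 2 follows from Lemma C.2, Fubini's theorem, Markov's inequality and a union bound over the endpoints.

Initially every true atom is far. The $V$-values of the other atoms are independent, with total intensity at most one. Counting points below $1/m$ and close pairs below $L$ shows that property 3 fails with probability $O(n/m+nL^{21}/\sqrt m)+\mathrm{negl}=o(1)$. Some choice of atoms does at least as well as the average. ∎

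Fix these atoms and a regular trajectory. Distances to atoms have polynomial time derivatives. Thus (G1) and property 2 prevent the nearest atom of a settled block from changing.

All rates integrated below are polynomial, so times that are not good contribute negligibly. We omit those contributions. Ordered distances and weights are Lipschitz in time, and their derivatives are understood almost everywhere.

**Lemma C.5.** In each stage, $\int\Lambda\,d\tau=O(\log m)$. For any $\tau\le\tau'$ in that stage,
$$\exp\int_\tau^{\tau'}\lambda_{\max}(\hat M)\le\frac{O(1)}{p(\tau)+1/m}. \tag{7}$$

*Proof.* We first show that the two nearest atoms never compete at large weight. Before its stage a block moves negligibly. So property 3 holds, up to a factor of two, when the stage begins.

Put $\theta=\int\sqrt m\,p\,d\tau$, starting from that time. While $\theta\le L$, Lemma C.3(b) gives $\log V_1=-\theta+O(\log m)\ge-2L$. Parts (a) and (b), together with $V_2\le L$, then give
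$$\tfrac d{d\tau}(V_2-V_1)=-\sqrt m(p_2V_2-pV_1)+O(\varepsilon L^3)\dot\theta+\mathrm{negl}=O(\varepsilon L^3)\dot\theta+\mathrm{negl}.$$
The gap changes by $O(\varepsilon L^4)=O(L^{18}/\sqrt m)$. Hence $V_2\ge L^{20}/(4\sqrt m)$ during this period. Part (a) now gives $p_2=O(L^{-13})$ and $b=O(L^{-11})$.

If $\theta$ reaches $L$, then $\log(V_2/V_1)\ge L/2$ at that moment. As long as this logarithm is at least $L/4$, the ratio $p_2/p$ is negligible. By (b), the logarithm then has derivative at least $\dot\theta/2-\mathrm{negl}$. So it stays above $L/4$, and $b$ is negligible for the rest of the stage.

Combining the two periods,
$$\int L^2\sqrt m\,pb\,d\tau=L^2\int b\,d\theta=o(1).$$
Since $D/S^2=o(1)$, integrating the second inequality in (d) gives
$$(1-O(\varepsilon L^2))\int\Lambda\le\log(m+1)+o(1).$$
Thus $\int\Lambda=O(\log m)$ and $\int E=o(1)$. Finally, (d) gives $\lambda_{\max}(\hat M)\le\frac d{d\tau}\log(p+1/m)+2E$, which integrates to (7). ∎

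### C.6 Passing a perturbation along the chain

Let $\delta(\tau)$ be absolutely continuous and satisfy
$$|\dot\delta-M\delta|\le m^{-10}|\delta|. \tag{8}$$
The slack in (8) will cover finite perturbations. Write $\|\delta\|_1=\sum_k|\delta_k|$. For settled blocks, let $\delta u_k=-\langle w_k,\delta_k\rangle$.

**Lemma C.6 (Transfer).** Let $3\le j<n$. At the start of stage $j$, put
$$\Delta=\|\delta\|_1,\qquad\mu=\nabla f_j(u)\cdot\delta u,$$
and suppose $\sum_{k\ge j}|\delta_k|\le m^{-5}\Delta$.

During the stage, the settled blocks of $\delta$ change by $O(\Delta/S)$ in total. The dormant blocks change by $O(m^{-8}\Delta)$ in total. At the end of the stage,
$$\delta_j=-\mu w_j+o(\Delta).$$

*Proof.* Work until the first time that $\|\delta\|_1=C_0\Delta$, where $C_0=2+5\sup\|\nabla F\|$. Lemmas C.3(c) and C.5 bound the total change in the settled blocks by
$$O\big(n\varepsilon D+nL^2\log m/\sqrt m\big)\Delta=O(\Delta/S).$$
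The dormant bound follows from (8) and Lemma C.3(c). Each settled $u_k$ and $w_k$ moves by $O(\varepsilon)$. Therefore, throughout this interval,
$$\nabla f_j(u)\cdot\delta u=\mu+O(\Delta/S). \tag{9}$$

We compare $\delta_j$ with a time delay of size $\mu$. Put $\zeta=\delta_j+\mu\hat v$. Since $\frac d{d\tau}\hat v=\hat M\hat v+\mathcal D_\tau\hat v+\mathrm{negl}$, we obtain
$$\dot\zeta=\hat M\zeta+\mathcal D\hat v+O(m^{-9}\Delta),\qquad \mathcal D=\sum_{k<j}\delta u_k\,\partial_{u_k}+\mu\,\mathcal D_\tau.$$
For a valid atom with reading $u_j$, Lemma C.1 and (6) give
$$\mathcal D\log H=\delta u\cdot\nabla\log\pi_{j-1}(u)+\kappa(u_j-f_j(u))\big(\mu-\nabla f_j(u)\cdot\delta u\big)+O(\Delta/S^2).$$
The first term is the same for every atom, so it cancels in (5). The second is $O(\Delta/S^2)$ by (9). Also $\mathcal D\beta=O(\varepsilon\Delta)$ on near atoms. Using (G5), (G6) and $p+b=O(L^2p)$, we conclude that
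$$|\mathcal D\hat v|\le O(L^2p/S^2)\,\Delta+\mathrm{negl}\cdot\Delta.$$

The factor $p$ in this forcing term cancels the amplification $1/p$ in (7). At the start of the stage $\hat v$ is negligible, because block $j$ was dormant at the end of the previous stage. Grönwall's inequality therefore gives
$$|\zeta|=O\big(m^{-4}+DL^2/S^2+Dm^{-8}\big)\Delta=O(\Delta/L).$$

We have $|\hat v|\le2$ and $|\mu|\le2\sup\|\nabla F\|\,\Delta$. So $\|\delta\|_1$ stays strictly below $C_0\Delta$, and the estimates hold for the whole stage. At its end block $j$ becomes settled, and $\hat v=w_j+o(1)$ by Lemma C.3(c). ∎

**Lemma C.7 (Doubling).** At the end of stage 2, let $\delta_2=-\eta v_2$ for some $\eta>0$, with all other blocks zero. If (8) holds until the end of stage $n-2$, then $|\delta|\ge\eta e^{n/4}$ at that time.

*Proof.* At the end of stage $2l$, let $U=(u_{2l-1},u_{2l})\in\mathbb C$. Let
$$\omega=\langle\delta U,\mathrm iU/|U|\rangle$$
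be the tangential part of its perturbation. By (G1), $|U|=A(1+O(1/L))$.

For $l=1$, we have $U=(A,0)+O(A/L)$. So $\omega$ and $\|\delta\|_1$ both equal $(1+o(1))\eta$.

Suppose inductively that $\|\delta\|_1\le4|\omega|$. The definition of $F$ gives
$$\nabla F(U)\,\delta U=(2+o(1))\,\omega\,\mathrm iF(U)/A.$$
Apply Lemma C.6 to the next two stages. The new pair satisfies $\delta U^+=\nabla F(U)\delta U+o(|\omega|)$. By (G1), $U^+=F(U)+O(A/L)$. Hence
$$\omega^+=(2+o(1))\,\omega,\qquad\|\delta^+\|_1\le(4+2\sqrt2+o(1))|\omega|\le4|\omega^+|.$$
The errors in dormant blocks form a geometric series with sum $O(m^{-8}|\omega|)$. So the hypothesis of Lemma C.6 persists.

Every $o(1)$ is uniform in $l$. Thus $|\omega|$ grows by a factor of at least $1.9$ in each of $n/2-2$ steps. Finally, $|\delta|\ge|\omega|/2$ and $\frac12\log1.9>\frac14$. ∎

### C.7 Proof of Theorem 5.1

Given $d$, take the largest $m$ with $nm\le d$. Fill the remaining coordinates with independent $N(0,\frac12)$ variables, whose flow decouples from the rest. The resulting law $q_d$ belongs to $\mathcal Q_d$. Since $\log m=(\frac23+o(1))\log d$,
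$$n=(1+o(1))\frac{d^{1/3}}{(\log m)^{40}}\ge100\log K_d.$$

On a regular trajectory, apply Lemma C.7 with $\dot\delta=M\delta$. The Jacobian of (2) across stages $3,\dots,n-2$ has norm at least $e^{n/4}/2$.

The rest of the flow loses only a constant factor. Before these stages, the flow in $y$ never shrinks distances. Moreover $\sigma_s\le1$, and $\gamma\in[1,2]$ during the stages. After the stages, the log-density Hessian is at least $-2I$, because $q_d$ is a convolution with $N(0,\frac12I)$. So (2) shrinks distances by a factor no smaller than $e^{-1/2}$.

Thus $\|\nabla\Phi_{s,1}\|\ge ce^{n/4}\ge K_d$ on every regular trajectory, whenever $\gamma_s\le1$. Lemma C.4 gives the probability. Appendix B shows that $\|\nabla\Phi_{0,1}\|\ge1/\sqrt2$ everywhere, so the lower bound on $\chi(d)$ follows. The upper bound is Theorem 4.1. ∎

## D Beyond the exact flow

### D.1 Proof of Corollary 6.1

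A uniformly random unit vector has inner product at least $1/d$ in absolute value with any fixed unit vector, with probability $1-o(1)$. Apply this to a top left singular vector of $\nabla\Phi_{s,1}$. By Theorem 5.1 and averaging, some fixed $a$ satisfies $|\nabla\Phi_{s,1}^\top a|\ge K_d/d$ with probability $1-o(1)$.

For $q\in\mathcal Q_d$, the components of the law of $X_t$ have covariances bounded above and below by constants. Their scores and their posterior means of $X_1$ are affine in $x$, with bounded linear parts and size $O(|x|+d^4)$. Differentiating the mixture gives
$$\|\nabla x_{1|t}(x)\|=O\big((|x|+d^4)^2\big).$$
By the chain rule and induction on the calls, a bounded run has Jacobian norm at most $d^{O(N+1)}$. For the stated $N$, this is $o(K_d/d)$. ∎

### D.2 Proof of Theorem 6.2

Put $\eta=e^{-n/5}$. At the end of stage 2, let $T$ subtract $\eta v_2(x)$ from block 2 and fix all other coordinates. Suppose $x$ lies on a regular trajectory, and let $\delta$ be the difference between the trajectories through $T(x)$ and $x$.

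The second derivatives of $v$ are polynomial on $Q^n$. So (8) holds while $|\delta|\le m^{-C_1}$, for an absolute $C_1$. If it held through stage $n-2$, Lemma C.7 would give $|\delta|>1$. Hence $|\delta|$ reaches $m^{-C_1}$.

By the contraction bounds in Appendix C.7, the final samples differ by $\Omega(m^{-C_1})$, while their seeds differ by $O(\eta)$. The outputs of $\Psi$ at these seeds differ by $O(K_d\eta)$, which is negligible.

Let $B$ be the set of states at the end of stage 2 whose seed has approximation error at least $d^{-C}$. For a sufficiently large absolute $C$, the triangle inequality shows that $x\in B$ or $T(x)\in B$.

On the convex set $Q^n$, the map $T$ is injective. Its Jacobian determinant and the ratio $q_\tau(T(x))/q_\tau(x)$ are both $1+o(1)$ there. A change of variables gives
$$\Pr(x\text{ regular},\ T(x)\in B)\le(1+o(1))\Pr(B).$$
Therefore $1-o(1)\le(2+o(1))\Pr(B)$. ∎

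## E Discussions

**Limitations.** We do not determine the exact exponent of $\chi(d)$ between $1/3$ and $1/2$. The lower bound is asymptotic and has large logarithmic losses. It uses exponentially many mixture components, and its transitions occur at noise levels that are inverse polynomial relative to the data radius. It rules out a general conditioning guarantee, but does not show that natural images or molecules behave this way.

Theorem 6.2 excludes inverse-polynomial accuracy and leaves coarser approximation open. All results concern the deterministic sampler. Finally, the bound in Section 3.1 controls only the size of the greedy gradient, and does not show that it points in a useful direction.
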